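# Doubly Robust Off-Policy Evaluation of Return Distributions without the Curse of Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributional off-policy evaluation uses logged trajectories to estimate the whole law of a policy's return, from which quantiles and tail risks follow. For the mean return in a Markov decision process, marginal density ratios give efficient, doubly robust estimators whose variance is polynomial in the horizon $H$. However, the doubly robust estimators available for the return distribution multiply importance weights along the trajectory, and their variance can be exponential in $H$. In this paper, we determine when this curse of horizon can be broken. We first show that the marginal ratios are not enough: even if they are bounded by $C$ and known exactly, together with the $Q$-functions and the behavior policy, order $C^{H-1}$ trajectories can be necessary. The missing nuisance is the law of the past rewards given the current state and action. Using it, we propose the **Co**nvolutional **D**oubly **R**obust (CoDR) estimator of the distribution function $F$. On general state spaces and under a product rate condition, CoDR is semiparametrically efficient, with asymptotic variance at most $CF(y)(1-F(y))$ for every horizon. Given $N$ trajectories and black-box nuisances with errors $\varepsilon$ and $\zeta$, we prove that for fixed $C\ge8$ the minimax risk has order
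$$N^{-1/2}+\min\big\{H\zeta,\ \varepsilon,\ H\varepsilon\zeta+\varepsilon\sqrt{H/N}\big\}.$$
This holds up to constants at a fixed threshold and up to a logarithmic factor in supremum norm. We also obtain a polynomial guarantee for function classes that are not Bellman complete.

## 1. Introduction

Before a sequential policy is deployed in medicine or finance, one wants to know how often it produces a bad outcome, and not only how it does on average. Distributional off-policy evaluation (OPE) asks for the distribution function of the return of a target policy, given trajectories from a different behavior policy (Chandak et al., 2021; Huang et al., 2022; Wu et al., 2023).

The main obstacle in sequential OPE is the curse of horizon: the likelihood ratio of whole trajectories grows exponentially with their length. For the mean return in a Markov decision process (MDP), there is a remedy. The mean is a sum over steps, so each reward needs only the ratio of the state-action marginals at its own step (Liu et al., 2018; Xie et al., 2019). Combining these ratios with $Q$-functions gives a doubly robust (DR) and efficient estimator (Kallus and Uehara, 2020).

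However, the indicator that the return falls below a threshold is not a sum over steps. Chandak et al. (2021) list exponential variance among the limitations of their estimator, and the DR estimators of Huang et al. (2022) and Xu et al. (2022) also use cumulative weights. Adding the running reward to the state does not help, since the ratio for the enlarged state can again be exponential. It has remained open whether marginal ratios can break the curse for return distributions, and what an efficient DR estimator is in a general MDP.

Our starting point is an idea of Kallus et al. (2022), developed for distributionally robust contextual bandits. Their objective is nonlinear, so they debias the exponential transform $\mathbb E\exp(-R/\alpha)$ for a continuum of $\alpha$, and read the objective off the debiased transform. They represent the resulting continuum of regressions by a single conditional measure. We use this idea for a different purpose. The exponential of a return factors over time, so the Markov property applies without enlarging the state. With an imaginary exponent all factors have modulus one, and the debiased transform can be inverted in closed form.

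We obtain the following results.

1. We derive the CoDR score. Its bias is a product of nuisance errors, and its variance at the true nuisances has a bound free of $H$. Cross-fitted CoDR is efficient, with no assumption on the reward distributions (Section 3).
2. We prove a finite-sample bound in supremum norm. Apart from the nuisance errors, $H$ enters only through a logarithm (Section 4).
3. We show that exact marginal ratios and $Q$-functions leave the problem exponentially hard, and we determine the minimax risk for black-box nuisances (Section 5).
4. We give a polynomial guarantee that needs only realizability of the two nuisances (Section 6).

### 1.1 Related Literature

The closest works are Huang et al. (2022) and Xu et al. (2022), who give DR estimators of the distribution function and of quantiles. The former attains a Cramér–Rao bound in certain cases. Section 3.3 gives an MDP in which cumulative weighting has $C^{H-1}$ times the variance of CoDR.

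A second line of work fits the distributional Bellman equation of Bellemare et al. (2017) directly. Wu et al. (2023) and Kuang et al. (2026) allow general function approximation under Bellman completeness, with errors of first order in the regression error. Hong et al. (2024) study Bellman residual minimization. Sharp rates and limit theorems are known for tabular MDPs (Zhang et al., 2023; Rowland et al., 2024; Cheng et al., 2026). Our estimator has second-order bias and gives root-$N$ inference on arbitrary state spaces. Recent work on occupancy ratios without completeness (van der Laan and Kallus, 2026) concerns expected returns.

Several of our tools are borrowed. The score is modeled on those of Kallus et al. (2022) and Kallus and Uehara (2020). Splitting a multiplicative functional into past and future is standard in Feynman–Kac theory (Del Moral, 2004). Characteristic functions of returns appear in Farahmand (2019), and predictions of past rewards in Zhang et al. (2020). Our variance bound adapts the total variance argument of Azar et al. (2013). The black-box minimax formulation follows Balakrishnan et al. (2023) and Jin and Syrgkanis (2024). Hiding a latent state inside a large state space follows Foster et al. (2022) and Jia et al. (2024). The max–min step in Section 6 follows Uehara et al. (2020) and Jiang and Huang (2020).

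## 2. Preliminaries

We consider an MDP with horizon $H$ and standard Borel state and action spaces. The initial state is $S_1\sim P_0$. Write $X_h=(S_h,A_h)$. Given the history through $X_h$, the pair $(R_h,S_{h+1})$ has law $P_h(\cdot\mid X_h)$. Rewards are real and need not be bounded, discrete or continuous.

The data are $N$ i.i.d. trajectories $Z_1,\dots,Z_N$ from a behavior policy, which may be unknown and may depend on the history. The target policy $\pi$ is known and Markov. We write $\mathbb E$ and $\mathbb E_\pi$ for expectations under the two policies, and $d_h$ and $d_h^\pi$ for the corresponding laws of $X_h$. The $L_2$ norm under $\mathbb E$ is $\|\cdot\|_2$.

**Assumption 2.1 (Marginal coverage).** For each $h$, the ratio $w_h=\mathrm d d_h^\pi/\mathrm d d_h$ exists and satisfies $w_h\le C$.

This implies $C\ge1$ and $\|w_h\|_2\le\sqrt C$. We assume nothing about the overlap of whole trajectories.

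### 2.1 Distributional Formulation of OPE

Let $G=\sum_{h=1}^HR_h$, with partial sums $G_{<h}$ and $G_{\ge h}$. Let $\nu$ be the law of $G$ under $\pi$. Our goal is to estimate its distribution function $F$.

For a finite signed measure $a$ on $\mathbb R$, write
$$a[y]=a((-\infty,y]),\qquad \|a\|_\infty=\sup_y|a[y]|,\qquad \|a\|_1=|a|(\mathbb R).$$
Convolution satisfies $\|a*a'\|_\infty\le\|a\|_1\|a'\|_\infty$. We write $\delta_r$ for the point mass at $r$.

Our two nuisances are the *future law* $\eta_h$ and the *weighted past law* $\mu_h$:
$$\eta_h(x)=\mathrm{Law}_\pi(G_{\ge h}\mid X_h=x),\qquad \mu_h(x)=w_h(x)\,p_h(x),$$
where $p_h(x)=\mathrm{Law}_\pi(G_{<h}\mid X_h=x)$. The mean of $\eta_h$ is the $Q$-function, and the total mass of $\mu_h$ is the marginal ratio.

Throughout, an estimate $\hat\eta_h(x)$ is a probability kernel, and an estimate $\hat\mu_h(x)$ is a nonnegative kernel of mass at most $C$. Estimates are fitted on separate data and are held fixed inside expectations. We put $\hat\eta_h^\pi(s)=\int\hat\eta_h(s,a)\,\pi_h(\mathrm da\mid s)$ and $\hat\eta^\pi_{H+1}=\delta_0$.

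**Definition 2.2 (Nuisance errors).** Let $U_h=\delta_{R_h}*\hat\eta^\pi_{h+1}(S_{h+1})$, and let $\Delta_h(x)=\mathbb E[U_h\mid X_h=x]-\hat\eta_h(x)$ be the Bellman residual. Define
$$\varepsilon_h^2=\mathbb E\|\hat\mu_h(X_h)-\mu_h(X_h)\|_1^2,\qquad \zeta_h^2=\mathbb E\|\Delta_h(X_h)\|_\infty^2,\qquad \bar\zeta=\sum_h\zeta_h .$$

If $\hat\eta=\eta$, then every $\Delta_h$ vanishes.

## 3. Doubly Robust Distributional OPE

### 3.1 The Transform Approach

Consider $W(t)=\mathbb E_\pi e^{\mathrm itG}$. Let $m_h,q_h,v_h$ be the Fourier transforms at $t$ of $\hat\mu_h,\hat\eta_h,\hat\eta_h^\pi$. We estimate $W(t)$ with the score
$$v_1(S_1)+\sum_{h=1}^H m_h(X_h)\big\{e^{\mathrm itR_h}v_{h+1}(S_{h+1})-q_h(X_h)\big\}.\tag{1}$$
For $H=1$, with $-1/\alpha$ in place of $\mathrm it$, this is the score of Kallus et al. (2022). For larger $H$, the true weight is $w_h(x)\,\mathbb E_\pi[e^{\mathrm itG_{<h}}\mid X_h=x]$. So the weights now form a continuum as well, but all of them are bounded in modulus by the marginal ratio.

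Since each continuum comes from one kernel, (1) is the Fourier transform of the signed measure
$$\Psi(Z;\hat\mu,\hat\eta)=\hat\eta_1^\pi(S_1)+\sum_{h=1}^H\hat\mu_h(X_h)*\big\{\delta_{R_h}*\hat\eta^\pi_{h+1}(S_{h+1})-\hat\eta_h(X_h)\big\}.\tag{2}$$
We call $\Psi$ the **Co**nvolutional **D**oubly **R**obust (CoDR) score. Its $h$-th term attaches an imputed past and an imputed future to one observed transition, and ignores the rewards that the logged trajectory collected earlier. Note that
$$\|\Psi\|_1\le B:=1+2CH.$$

The next two lemmas, proved in Appendix A, give its bias and variance.

**Lemma 3.1 (Double robustness).** Under Assumption 2.1,
$$\mathbb E\Psi-\nu=\sum_h\mathbb E\big[(\hat\mu_h-\mu_h)(X_h)*\Delta_h(X_h)\big].$$
In particular, $\|\mathbb E\Psi-\nu\|_\infty\le\sum_h\varepsilon_h\zeta_h$.

**Lemma 3.2 (Variance).** Under Assumption 2.1, for every $y$,
$$\sqrt{\operatorname{Var}\Psi[y]}\le\sigma:=\sqrt C+2C\bar\zeta+\Big(\sum_h\varepsilon_h^2\Big)^{1/2}.$$
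At the true nuisances, $\operatorname{Var}\Psi[y]\le CF(y)(1-F(y))$.

### 3.2 Estimating the Nuisances

Both nuisances can be obtained from a fitted model $\hat P_0,\dots,\hat P_H$ and ordinary ratio estimates $\hat w_h\in[0,C]$. Let $\hat\eta_h$ and $\hat p_h$ be the future and past laws of $\pi$ in the model, and set $\hat\mu_h=\hat w_h\hat p_h$.

**Lemma 3.3.** Let $\kappa_0^2=\mathrm{KL}(P_0\|\hat P_0)$, $\kappa_h^2=\mathbb E\,\mathrm{KL}(P_h(\cdot\mid X_h)\|\hat P_h(\cdot\mid X_h))$ and $\kappa^2=\sum_{h=0}^H\kappa_h^2$. Under Assumption 2.1,
$$\zeta_h\le\kappa_h,\qquad \varepsilon_h\le\|\hat w_h-w_h\|_2+\sqrt2\,C\kappa .$$

This is one option. The results below apply to any estimates.

### 3.3 Asymptotic Theory

Split the data into a fixed number of nearly equal folds. For each fold, fit the nuisances on the other folds and evaluate (2) on that fold. Let $\hat F^{\rm cf}(y)$ be the average of the $N$ resulting values $\Psi[y]$. In this subsection the MDP and the policies are fixed.

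**Assumption 3.4 (Product rate).** On each fold, $\max_h(\varepsilon_h+\zeta_h)=o_p(1)$ and $\sum_h\varepsilon_h\zeta_h=o_p(N^{-1/2})$.

**Theorem 3.5.** Let Assumptions 2.1 and 3.4 hold, and put $\psi_y(Z)=\Psi(Z;\mu,\eta)[y]-F(y)$. Then
$$\sup_y\Big|\sqrt N\big(\hat F^{\rm cf}(y)-F(y)\big)-\frac1{\sqrt N}\sum_{i=1}^N\psi_y(Z_i)\Big|=o_p(1).$$
The process $\sqrt N(\hat F^{\rm cf}-F)$ converges weakly in $\ell^\infty(\mathbb R)$ to a centered Gaussian process with variance
$$\mathbb E\psi_y^2\le CF(y)(1-F(y)).$$
Moreover, $\psi_y$ is the efficient influence function of $F(y)$ in the model with unrestricted $P_0,\dots,P_H$, whether or not the behavior policy is known. Hence $\hat F^{\rm cf}$ is semiparametrically efficient at every finite set of thresholds.

The proof is in Appendix B.2. Asymptotically, $N$ logged trajectories are thus worth at least $N/C$ Monte Carlo rollouts of $\pi$, whatever the horizon. By Lemma 3.3, it suffices that $\kappa$ and the ratio errors are $o_p(N^{-1/4})$.

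For comparison, take one state and two actions. The target always plays 1, and the behavior policy plays 1 independently with probability $1/C$. Let $R_h=A_h-1$ for $h<H$, and let $R_H$ be a fair coin. With exact nuisances only the last correction is nonzero, so CoDR has variance exactly $CF(1-F)$. The cumulative weight at the last step equals $C^H$ on an event of probability $C^{-H}$. So does the marginal ratio of the enlarged state $(S_H,G_{<H},A_H)$. DR estimators built on either weight have variance $C^HF(1-F)$.

## 4. Finite-Sample Guarantees

We now let $H$ be arbitrary relative to $N$. Lemma 3.2 controls each threshold separately. A uniform bound needs more care, because the total variation of a single score can be of order $CH$.

### 4.1 Evaluation Algorithm

We use half of the data to select thresholds and the other half to estimate $F$ at them by a median of means.

> **Algorithm 1: CoDR on a pilot grid**
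>
> 1. **Input:** $N$ trajectories, nuisances $(\hat\mu,\hat\eta)$, and an integer $k\le N/2$.
> 2. Form $2k$ disjoint blocks of size $n=\lfloor N/(2k)\rfloor$. Let $\bar\Psi_j$ be the average score in block $j$.
> 3. Set $\Lambda=\sum_{j\le k}|\bar\Psi_j|$. Let the grid $\mathcal T$ consist of the points $\min\{y:\Lambda[y]\ge i/N\}$ for integers $1\le i<N\Lambda(\mathbb R)$.
> 4. For $t\in\mathcal T$, let $\tilde F(t)$ be a median of $\bar\Psi_{k+1}[t],\dots,\bar\Psi_{2k}[t]$.
> 5. **Return** $\hat F(y)=\max\{\tilde F(t):t\in\mathcal T,\ t\le y\}$, clipped to $[0,1]$, with $\max\emptyset=0$.

### 4.2 Error Bounds

**Theorem 4.1.** Let Assumption 2.1 hold. Take $\beta\in(0,1)$ and $k=\lceil8\log(2BN^2/\beta)\rceil$, and suppose $N\ge2k$. With probability at least $1-\beta$,
$$\sup_y|\hat F(y)-F(y)|\le7\sum_h\varepsilon_h\zeta_h+28\,\sigma\sqrt{k/N},$$
where $\sigma$ is given in Lemma 3.2.

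The proof is in Appendix B.1. If $\varepsilon_h\le\sqrt{C/H}$ and $\zeta_h\le1/(H\sqrt C)$, the second term is $O(\sqrt{C\log(CHN/\beta)/N})$. The direct method, which averages $\hat\eta_1^\pi(S_1)$, has the first-order bias bound $\sqrt C\sum_h\zeta_h$. CoDR replaces each factor $\sqrt C$ by the error $\varepsilon_h$. The bound carries over simultaneously to all risk functionals that are Lipschitz in the supremum norm, such as CVaR of bounded returns.

## 5. Lower Bounds

CoDR needs the law of past rewards, which plays no role for the mean. Our first lower bound shows that the nuisances for the mean cannot replace it.

**Theorem 5.1.** Let $C>1$, $H\ge2$ and $N\le C^{H-1}/4$. There is a finite family of MDPs, with a common finite state space and actions $\{0,1\}$, such that:

1. the target always plays 1, and the behavior policy plays 1 independently with probability $1/C$;
2. every member has $w_h(s,a)=C\,\mathbf 1\{a=1\}$, and all its $Q$-functions are zero;
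3. every estimator has $\mathbb E|\hat F(0)-F(0)|\ge1/12$ on some member.

Trajectory importance sampling has variance at most $C^H$ on this family, so the exponential rate is sharp.

We next ask how much approximate nuisances can help. An *instance* consists of an MDP, two policies and a pair $(\hat\mu,\hat\eta)$, such that Assumption 2.1 holds and $\varepsilon_h\le\varepsilon$, $\zeta_h\le\zeta$ for all $h$. An estimator is given the data, the spaces, both policies, the pair $(\hat\mu,\hat\eta)$ and the numbers $C,\varepsilon,\zeta$. Define
$$\mathfrak R_0=\inf_{\hat F}\sup_{\rm instances}\mathbb E|\hat F(0)-F(0)|,\qquad \mathfrak R_\infty=\inf_{\hat F}\sup_{\rm instances}\mathbb E\sup_y|\hat F(y)-F(y)|.$$

**Theorem 5.2.** Let $C\ge8$, $H\ge4$, $N\ge1$ and $\varepsilon,\zeta\in[0,1]$. Put
$$\mathfrak r=N^{-1/2}+\min\big\{H\zeta,\ \varepsilon,\ H\varepsilon\zeta+\varepsilon\sqrt{H/N}\big\}.$$
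There are universal constants $c_1,c_2>0$ such that
$$c_1\mathfrak r\le\mathfrak R_0\le c_2C\,\mathfrak r,\qquad c_1\mathfrak r\le\mathfrak R_\infty\le c_2C\sqrt{\log(CHN)}\;\mathfrak r .$$

Both theorems are proved in Appendix C. The three entries of the minimum are attained by the direct method, by pure weighting with $\hat\mu_H$, and by CoDR. None of these uses the behavior policy. For fixed $C$, both the factor $H$ in the product term and the term $\varepsilon\sqrt{H/N}$ are therefore intrinsic to the problem.

The lower bound in Theorem 5.2 uses a behavior policy that remembers its previous action. For Markov behavior policies, the proof still gives a lower bound of order $\min\{\varepsilon,H\varepsilon\zeta\}$ whenever $N\le2^{H/2}/4$.

## 6. Extension to Function Classes without Completeness

Double robustness also removes the need for preliminary estimates. Let $\mathcal M$ and $\mathcal E$ be finite classes of candidate sequences $(\hat\mu_h)_h$ and $(\hat\eta_h)_h$, and put $J=|\mathcal M||\mathcal E|$. Run steps 2 and 3 of Algorithm 1 for every pair, with the same blocks, and take the union of the grids. On this union, compute the median $\tilde F_{\hat\mu,\hat\eta}$ for every pair. Then apply step 5 to
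$$\tilde F(t)=\max_{\hat\mu\in\mathcal M}\ \min_{\hat\eta\in\mathcal E}\ \tilde F_{\hat\mu,\hat\eta}(t).$$

**Theorem 6.1.** Let Assumption 2.1 hold, and suppose $\mu\in\mathcal M$ and $\eta\in\mathcal E$. Take $\beta\in(0,1)$ and $k=\lceil8\log(2BN^2J^2/\beta)\rceil$, and suppose $N\ge2k$. With probability at least $1-\beta$,
$$\sup_y|\hat F(y)-F(y)|\le28\big(1+H\sqrt C+C\sqrt H\big)\sqrt{k/N}.$$

The proof is in Appendix B.3. For $C\le H$, this is the rate $H\sqrt{C/N}$ of Wu et al. (2023), up to logarithms, with realizability of $\mu$ in place of Bellman completeness. Their bound holds in the stronger total variation metric and under a class-dependent notion of coverage. By Theorem 5.1, realizability of the marginal ratios and $Q$-functions would not suffice here.

## 7. Concluding Remarks

For return distributions, the marginal ratio must be replaced by the weighted law of past rewards. The ratio alone leaves an exponential lower bound. With the past law, CoDR is doubly robust and efficient, and the efficiency bound is at most $C/4$ at every horizon. Together with the direct and pure weighting estimators, CoDR attains the black-box minimax rate for fixed $C$.

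Our results are theoretical and concern finite horizons. We have not determined the exact dependence on $C$ in Theorem 5.2, or whether its logarithm is needed. Time-homogeneous discounted MDPs, in which one transition is informative about every step, are a natural next case.

# Appendices

## A. Calculations for the CoDR Score

We use two facts repeatedly.

- The law of $(X_h,R_h,S_{h+1})$ under $\pi$ has density $w_h(X_h)$ with respect to its law in the data.
- Under $\pi$, conditionally on $(X_h,R_h,S_{h+1})$, the sums $G_{<h}$ and $G_{\ge h+1}$ are independent, with laws $p_h(X_h)$ and $\eta^\pi_{h+1}(S_{h+1})$.

Let $\xi_h=U_h-\mathbb E[U_h\mid X_h]$. Then $\|\xi_h\|_\infty\le1$. Under either policy, $\xi_h$ has mean zero given the history through $X_h$.

### A.1 Proof of Lemma 3.1

Fix $t$ and use the notation of (1). Since $v_{H+1}=1$,
$$e^{\mathrm itG}-v_1(S_1)=\sum_he^{\mathrm itG_{<h}}\big\{e^{\mathrm itR_h}v_{h+1}(S_{h+1})-v_h(S_h)\big\}.$$
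Take expectations under $\pi$. Because $A_h\sim\pi_h(\cdot\mid S_h)$, we may replace $v_h(S_h)$ by $q_h(X_h)$ in the sum. Let $\tilde\Delta_h$ and $\tilde\mu_h$ be the transforms of $\Delta_h$ and $\mu_h$. Conditioning on the history through $X_h$, and then on $X_h$, gives
$$W(t)-\mathbb Ev_1(S_1)=\sum_h\mathbb E_\pi\big[e^{\mathrm itG_{<h}}\tilde\Delta_h(X_h)\big]=\sum_h\mathbb E\big[\tilde\mu_h(X_h)\tilde\Delta_h(X_h)\big].$$
The expectation of (1) is $\mathbb Ev_1(S_1)+\sum_h\mathbb E[m_h(X_h)\tilde\Delta_h(X_h)]$. Subtracting, and using that a finite signed measure is determined by its transform, proves the identity. The bound follows from the convolution inequality and Cauchy–Schwarz. ∎

### A.2 Proof of Lemma 3.2

Write $\Psi[y]=T_1+T_2+T_3$, with all kernels evaluated at $X_h$:
$$T_1=\hat\eta_1^\pi(S_1)[y]+\sum_h(\mu_h*\xi_h)[y],\quad T_2=\sum_h((\hat\mu_h-\mu_h)*\xi_h)[y],\quad T_3=\sum_h(\hat\mu_h*\Delta_h)[y].$$
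The terms of $T_2$ are martingale differences, so $\mathbb ET_2^2\le\sum_h\varepsilon_h^2$. Minkowski's inequality gives $\|T_3\|_2\le C\bar\zeta$.

For $T_1$, define the $[0,1]$-valued variables
$$Y_h=\hat\eta_h^\pi(S_h)[y-G_{<h}],\quad a_h=\hat\eta_h(X_h)[y-G_{<h}],\quad b_h=a_h+\Delta_h(X_h)[y-G_{<h}].$$
Under $\pi$, the variable $Y_h$ is the conditional mean of $a_h$ given the history through $S_h$. Likewise, $b_h$ is the conditional mean of $Y_{h+1}$ given the history through $X_h$. Also $Y_{H+1}=\mathbf 1\{G\le y\}$ and $\xi_h[y-G_{<h}]=Y_{h+1}-b_h$. Therefore
$$(p_h*\xi_h)[y]=\mathbb E_\pi[Y_{h+1}-b_h\mid X_h,R_h,S_{h+1}].$$
A change of measure and Jensen's inequality give
$$\mathbb E(\mu_h*\xi_h)[y]^2\le C\,\mathbb E_\pi(Y_{h+1}-b_h)^2=C\big(\mathbb E_\pi Y_{h+1}^2-\mathbb E_\pi b_h^2\big).$$
Since $\mathbb E_\pi\|\Delta_h\|_\infty\le\|w_h\|_2\zeta_h$, we have
$$\mathbb E_\pi b_h^2\ge\mathbb E_\pi a_h^2-2\mathbb E_\pi|a_h-b_h|\ge\mathbb E_\pi Y_h^2-2\sqrt C\zeta_h .$$
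The terms of $T_1$ are uncorrelated, and these bounds telescope. Using $C\ge1$,
$$\operatorname{Var}T_1\le\operatorname{Var}Y_1+C\big(F(y)-\mathbb EY_1^2+2\sqrt C\bar\zeta\big)\le C\big(F(y)-(\mathbb EY_1)^2+2\sqrt C\bar\zeta\big).$$
The right side is at most $(\sqrt C+C\bar\zeta)^2$. Adding the three standard deviations gives $\sigma$.

At the true nuisances, $T_2=T_3=0$, $\bar\zeta=0$ and $\mathbb EY_1=F(y)$. This gives the second claim. ∎

### A.3 Proof of Lemma 3.3

Since $\hat\eta$ solves the Bellman equation of the model, $\Delta_h(x)[y]$ is the integral of a $[0,1]$-valued function against $(P_h-\hat P_h)(\cdot\mid x)$. Pinsker's inequality gives $\zeta_h\le\kappa_h$.

By the chain rule and Assumption 2.1, the KL divergence between the true and model laws of a $\pi$-trajectory is at most $C\kappa^2$. Data processing and the chain rule for $(X_h,G_{<h})$ then give $\mathbb E_\pi\mathrm{KL}(p_h\|\hat p_h)\le C\kappa^2$. By Pinsker's inequality,
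$$\mathbb E\big[w_h^2\|\hat p_h-p_h\|_1^2\big]\le2C^2\kappa^2.$$
The claim follows from $\hat\mu_h-\mu_h=(\hat w_h-w_h)\hat p_h+w_h(\hat p_h-p_h)$. ∎

## B. Proofs of the Upper Bounds

### B.1 Finite-Sample Bound

**Lemma B.1.** Let $\Lambda$ be a finite measure on $\mathbb R$ and let $s>0$. Put $t_i=\min\{y:\Lambda[y]\ge is\}$ for integers $1\le i<\Lambda(\mathbb R)/s$. Every interval $I$ with $\Lambda(I)>s$ contains some $t_i$.

*Proof.* Let $a$ be the mass strictly to the left of $I$, and choose $i$ with $a<is<a+\Lambda(I)$. Then $\Lambda[y]<is$ to the left of $I$, while $\Lambda[y]\ge is$ for some $y\in I$. ∎

**Lemma B.2.** Run Algorithm 1 on i.i.d. copies of any random signed measure $\Psi$ satisfying
$$\|\Psi\|_1\le B,\qquad\|\mathbb E\Psi-\nu\|_\infty\le b,\qquad\sup_y\operatorname{Var}\Psi[y]\le\sigma^2,$$
where $\sigma\ge1$. With probability at least $1-2BN^2e^{-k/8}$,
$$\sup_y|\hat F(y)-F(y)|\le7b+28\sigma\sqrt{k/N}.$$

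*Proof.* Put $r=b+2\sigma/\sqrt n$. Since $N/(4k)\le n\le N$, we have $1/N<r\le b+4\sigma\sqrt{k/N}$.

*The grid is fine enough.* Let $y_j=\min\{y:F(y)\ge3jr\}$. For $j\ge1$ with $3(j+1)r<1$, set $I_j=[y_j,y_{j+1}]$. There are at most $N$ such intervals. Each has $\nu(I_j)\ge3r$, even if $\nu$ has atoms.

By bounded convergence, the bias and variance bounds also hold for open half-lines. So a block average of $\Psi(I_j)$ has mean at least $3r-2b$ and standard deviation at most $2\sigma/\sqrt n$. By Chebyshev's inequality, it is at least $r$ with probability at least $3/4$.

If this happens in one of the first $k$ blocks, then $\Lambda(I_j)>1/N$, and $I_j$ meets $\mathcal T$ by Lemma B.1. Thus every $I_j$ meets $\mathcal T$, except with probability $N4^{-k}$.

*The medians are accurate.* The grid has at most $NkB\le BN^2$ points and is independent of the last $k$ blocks. At a fixed $t$, each block average is within $r$ of $F(t)$ with probability at least $3/4$. By Hoeffding's inequality, the median is within $r$ except with probability $e^{-k/8}$. So $|\tilde F-F|\le r$ on $\mathcal T$, except with probability $BN^2e^{-k/8}$.

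*Conclusion.* Suppose both events hold. Monotonicity of $F$ gives $\hat F\le F+r$. If $F(y)\le6r$, then $\hat F(y)\ge0\ge F(y)-6r$. Otherwise choose $j\ge1$ with $3(j+1)r<F(y)\le3(j+2)r$, and take $t\in I_j\cap\mathcal T$. Then $t\le y$ and $F(t)\ge3jr\ge F(y)-6r$. Hence $\hat F(y)\ge F(y)-7r$. ∎

Theorem 4.1 follows from Lemmas 3.1, 3.2 and B.2.

### B.2 Efficiency

*Bracketing.* Let $D$ be any random signed measure with $\|D\|_1\le2B$. Apply Lemma B.1 to $\mathbb E|D|$ with $s=\delta^2/(8B)$. This gives at most $16B^2/\delta^2$ points, and each complementary open interval $I$ has $\mathbb E|D|(I)\le s$.

If $u\ge-\infty$ is the left endpoint of $I$, then $D[y]$ lies between $D[u]\pm|D|(I)$ for all $y\in I$. This bracket has $L_2$ size at most $2\sqrt{2Bs}=\delta$. So the class $\{D[y]:y\in\mathbb R\}$ has bracketing number at most $1+32B^2/\delta^2$. Its bracketing integral is bounded by a function $\mathcal J(\delta)$ that depends only on $B$ and tends to zero with $\delta$.

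We use two results from van der Vaart (1998). A class with finite bracketing integral is Donsker (Theorem 19.5). If, in addition, its members are bounded by $2B$ and have $L_2$ norm below $\delta$, then its empirical process on $n$ observations has expected supremum
$$O\big(\mathcal J(\delta)+B\mathcal J(\delta)^2/(\delta^2\sqrt n)\big)$$
(Lemma 19.36). The first result shows that $\{\psi_y\}$ is Donsker.

*Asymptotic linearity.* Fix a fold and condition on its nuisances. Let $D=\Psi(Z;\hat\mu,\hat\eta)-\Psi(Z;\mu,\eta)$ and $u_h=\mathbb E_\pi\|\hat\eta_h(X_h)-\eta_h(X_h)\|_\infty$, with $u_{H+1}=0$. The Bellman equation gives $u_h\le\sqrt C\zeta_h+u_{h+1}$, so $u_h\le\sqrt C\bar\zeta$. Replacing first $\hat\mu$ by $\mu$ and then $\hat\eta$ by $\eta$ gives
$$\mathbb E\|D\|_\infty\le\sum_h\varepsilon_h+u_1+\sum_h(u_h+u_{h+1})=o_p(1).$$
Hence $\sup_y\mathbb ED[y]^2\le2B\,\mathbb E\|D\|_\infty=o_p(1)$. Apply the maximal inequality, let $N\to\infty$, and then let $\delta\to0$. The empirical process of $D$ is uniformly $o_p(1)$.

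By Lemma 3.1, $\sqrt N\|\mathbb ED\|_\infty=o_p(1)$. Summing over the folds proves the expansion and the weak convergence. The variance bound is Lemma 3.2.

*The efficient influence function.* Consider the submodels $(1+\theta g_0)P_0$ and $(1+\theta g_h)P_h$. Here $g_0(S_1)$ is bounded with mean zero, and $g_h(X_h,R_h,S_{h+1})$ is bounded with mean zero given $X_h$. Their scores $g=\sum_{h=0}^Hg_h$ are dense in the tangent space for a known behavior policy.

Evaluate $U_h$ and $\xi_h$ at the true $\eta$. The two facts in Appendix A give
$$\begin{aligned}\partial_\theta F(y)\big|_{\theta=0}&=\mathbb E_\pi[\mathbf 1\{G\le y\}\,g]\\&=\mathbb E\big[\eta_1^\pi(S_1)[y]\,g_0\big]+\sum_h\mathbb E_\pi\big[(p_h*U_h)[y]\,g_h\big]\\&=\mathbb E\big[(\eta_1^\pi(S_1)[y]-F(y))\,g_0\big]+\sum_h\mathbb E\big[(\mu_h*\xi_h)[y]\,g_h\big].\end{aligned}$$
Now $\psi_y=\eta_1^\pi(S_1)[y]-F(y)+\sum_h(\mu_h*\xi_h)[y]$. By martingale orthogonality, the derivative equals $\mathbb E[\psi_yg]$. The function $\psi_y$ is itself a score of the above form, so it is the efficient influence function.

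A score for the behavior policy at step $h$ has mean zero given the history through $S_h$. It is orthogonal to $\psi_y$, and the corresponding perturbation leaves $F$ unchanged. So the conclusion also holds for an unknown behavior policy.

Finally, an estimator that is asymptotically linear with the efficient influence function is regular and efficient (van der Vaart, 1998, Lemma 25.23). This proves Theorem 3.5. ∎

### B.3 Function Classes

By Lemma 3.1, every pair $(\mu,\hat\eta)$ and every pair $(\hat\mu,\eta)$ has zero bias. For the first kind, $|\Psi[y]|\le1+\sum_hw_h(X_h)$, so the standard deviation is at most $1+H\sqrt C$. For the second kind, the corrections are martingale differences bounded by $C$, so the variance is at most $1+HC^2$.

Repeat the proof of Lemma B.2 with $b=0$ and $\sigma=1+H\sqrt C+C\sqrt H$. The union of the grids contains the grid of $(\mu,\eta)$, so the first step is unchanged. The union has at most $JBN^2$ points, and there are at most $J$ pairs of the two kinds. Hence all their medians are within $r$ of $F$ on the grid, except with probability $J^2BN^2e^{-k/8}$. On that event,
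$$F(t)-r\le\min_{\hat\eta}\tilde F_{\mu,\hat\eta}(t)\le\tilde F(t)\le\max_{\hat\mu}\tilde F_{\hat\mu,\eta}(t)\le F(t)+r .$$
The last step of that proof gives Theorem 6.1. ∎

## C. Proofs of the Minimax Results

### C.1 Hiding a Label

Each construction starts from two finite MDPs indexed by $\theta=\pm1$. The target always plays 1, and the behavior actions are generated without reference to states or rewards. A state has a visible part and possibly a *label* $z$. The visible part determines whether a label is present.

Fix rational frequencies $f_z>0$ summing to one, and an integer $M$ for which every $Mf_z$ is an integer. For each $h$, let $\phi_h$ map $\{1,\dots,M\}$ to the labels, with $|\phi_h^{-1}(z)|=Mf_z$. The *expanded MDP* replaces the label $z$ at step $h$ by a fresh uniform index from $\phi_h^{-1}(z)$. It is a fully observed MDP, and its return distribution $F_\theta$ does not depend on $\phi$.

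Let $V_\theta$ be the law of the $N$ trajectories with the labels deleted.

**Lemma C.1.** If the side information of an estimator does not depend on $(\theta,\phi)$, then
$$\max_{\theta,\phi}\mathbb E|\hat F(0)-F_\theta(0)|\ge\frac{|F_+(0)-F_-(0)|}2\Big(1-\mathrm{TV}(V_+,V_-)-\frac{2HN^2}{M\min_zf_z}\Big).$$

*Proof.* Draw the $\phi_h$ independently and uniformly, and condition on the unexpanded trajectories. Two indices at the same step coincide with probability at most $1/(M\min_zf_z)$. So the probability of any coincidence is at most $a:=HN^2/(M\min_zf_z)$.

The law of the indices is invariant under a separate permutation of $\{1,\dots,M\}$ at each step. Given no coincidence, the indices are therefore uniform over all arrays without coincidences. Independent uniform indices have the same two properties.

Thus the data law, averaged over $\phi$, is within $a$ in total variation of $V_\theta$ with independent uniform indices attached. Le Cam's two-point inequality, applied to the two averaged laws, gives the claim. ∎

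We call a behavior policy *alternating* if $A_1$ is a fair coin and $A_{h+1}=1-A_h$.

### C.2 Correlated Rewards

Fix $\alpha,\lambda\in[0,1]$ and $1\le L\le H-1$. Each state has a label $z\in\{\pm1\}$, with frequencies $1/2$, and a visible bit $c\in\{\pm1\}$. Initially these are independent and uniform. The initial state also has a visible bit $v\in\{0,1\}$, with
$$\mathbb P(v=1\mid z,c)=(1+\theta\alpha z)/2.$$
This bit is dropped after step 1. The rewards and transitions are as follows.

- The only rewards are $R_1=\omega v$ and $R_H=2\omega'\mathbf 1\{c_H=1\}$, where $\omega,\omega'$ are independent fair signs.
- Action 1 keeps $z$. It also keeps $c$, except that at steps $L\le h<H$ it overwrites $c$ by $z$ with probability $\lambda$.
- Action 0 redraws $(z,c)$ from its law at step $h+1$ under the target policy. This law does not depend on $\theta$.

All conditional mean rewards vanish, so all $Q$-functions are zero. By induction, the state has its target law conditionally on any action sequence. Hence, also in the expanded MDP,
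$$w_h(s,a)=\mathbf 1\{a=1\}/\mathbb P(A_h=1).$$

*Separation.* Under $\pi$, an overwrite occurs with probability $\gamma=1-(1-\lambda)^{H-L}$. The return is symmetric, and it is zero exactly when $v=0$ and $c_H=-1$. This event has probability
$$\tfrac14\mathbb E[(1-\theta\alpha z)(1-\gamma z)]=\tfrac14(1+\theta\alpha\gamma).$$
Therefore $|F_+(0)-F_-(0)|=\alpha\gamma/4$.

*Indistinguishability.* Condition on an action sequence whose first zero is at a step $j\le L$. Then $c_1=\dots=c_j$ is independent of the initial label and of $v$, and everything after step $j$ is drawn afresh. So $v$ is a fair coin, and $(v,R_1)$ is independent of the other visible variables. The visible law is thus the same for both $\theta$, and
$$\mathrm{TV}(V_+,V_-)\le N\,\mathbb P(A_1=\dots=A_L=1).$$
By Lemma C.1, as $M\to\infty$ the maximal risk is at least
$$\frac{\alpha\gamma}8\big(1-N\,\mathbb P(A_1=\dots=A_L=1)-o(1)\big).\tag{3}$$

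*Proof of Theorem 5.1.* Take $\alpha=\lambda=1$, $L=H-1$, and independent actions with $\mathbb P(A_h=1)=1/C$. Then (3) is at least $3/32-o(1)$, which exceeds $1/12$ for large $M$. ∎

**Lemma C.2.** In the setting of Theorem 5.2, $\mathfrak R_0\gtrsim\min\{\varepsilon,H\varepsilon\zeta\}$.

*Proof.* Use the alternating policy with $L=2$, $\alpha=\varepsilon/\sqrt2$ and $\lambda=\zeta$. We supply nuisances that do not depend on $(\theta,\phi)$.

Set $\hat\mu_1=w_1\delta_0$. For $h\ge2$, let $\hat\mu_h$ be $w_h$ times the law of $\omega v$ for a fair $v$. The true past law is that of $\omega v$ given $z$, which differs from it by $\alpha$ in $\|\cdot\|_1$. So $\varepsilon_h\le\sqrt2\alpha=\varepsilon$.

Let $\chi_c$ be the law of $R_H$ given $c_H=c$. For $h\ge2$, set $\hat\eta_h=\chi_c$ if $a=1$ or $h=H$, and $\hat\eta_h=(\chi_1+\chi_{-1})/2$ otherwise. For $h=1$, use the same rule and convolve with the law of $\omega v$ given the visible $v$. After action 0 the next $c$ is uniform, so only an overwrite creates a residual. Thus $\zeta_h\le\lambda=\zeta$.

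Finally, $\mathbb P(A_1=A_2=1)=0$ and $\gamma\ge1-e^{-H\zeta/2}\ge\min\{1,H\zeta\}/3$. The claim follows from (3). ∎

With independent fair actions and $L=\lceil H/2\rceil$, the same argument applies for $N\le2^{H/2}/4$. This gives the statement about Markov behavior policies in Section 5.

### C.3 Decoy States

**Lemma C.3.** In the setting of Theorem 5.2, $\mathfrak R_0\gtrsim\min\{H\zeta,\ \varepsilon,\ \varepsilon\sqrt{H/N}\}$.

*Proof.* We may assume $\varepsilon,\zeta>0$. Choose a rational $f\in[\varepsilon^2/64,\varepsilon^2/32]$, and put
$$\tau=\min\Big\{\zeta,\ \frac{\varepsilon}{6H},\ \frac{\varepsilon}{64\sqrt{NH}}\Big\}.$$
Use the alternating policy. There is a single initial state. At later steps, the visible state is $\mathsf 0$, $\mathsf 1$ or *live*. A live state has the label *decoy*, of frequency $f$, or *real*, of frequency $1-f$.

- The only reward is $R_H$. It is $0$ at $\mathsf 0$, it is $1$ at $\mathsf 1$, and it is a fair coin in $\{0,1\}$ at a live state.
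- Action 0 draws the next state from $\rho$, which gives masses $\frac14,\frac14,\frac f2,\frac{1-f}2$ to $\mathsf 0$, $\mathsf 1$, decoy and real.
- Action 1 moves the initial state to real and keeps $\mathsf 0$ and $\mathsf 1$ fixed. It moves a decoy to $\mathsf 0$ or $\mathsf 1$ with equal probability.
- Action 1 moves a real state to $\mathsf 0$, $\mathsf 1$ or real with probabilities $\frac1{2H}+\theta\tau$, $\frac1{2H}-\theta\tau$ and $1-\frac1H$.

*Separation.* Under $\pi$, the state at step $h\ge2$ is real with probability $s_h=(1-1/H)^{h-2}\ge1/e$, and it is never a decoy. With $t_h=\sum_{j=2}^{h-1}s_j\le H$, the states $\mathsf 0$ and $\mathsf 1$ have probabilities $(1-s_h)/2\pm\theta\tau t_h$. Hence
$$|F_+(0)-F_-(0)|=2\tau t_H\ge\tau H/3.$$

*Coverage and nuisances.* For $h\ge2$, action 1 always follows action 0, so $d_h(s,1)=\rho(s)/2$. At action 1, the ratio $w_h$ is therefore $4s_h/(1-f)$ on real states, $0$ on decoys, and $4(1-s_h)\pm8\theta\tau t_h$ on $\mathsf 0$ and $\mathsf 1$. All ratios are at most 8, and all past laws are $\delta_0$.

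Set $\hat\mu_h=\hat w_h\delta_0$, with $\hat w_1=w_1=2\cdot\mathbf 1\{a=1\}$. For $h\ge2$, let $\hat w_h$ vanish at action 0. At action 1, let it be $4s_h/(1-f)$ on all live states and $4(1-s_h)$ on $\mathsf 0$ and $\mathsf 1$. Then
$$\varepsilon_h^2\le64\cdot\tfrac f4+\tfrac14(8\tau H)^2\le\varepsilon^2.$$
If $a=1$ or $h=H$, let $\hat\eta_h$ be $\delta_0$ at $\mathsf 0$ and $\delta_1$ at $\mathsf 1$. In every other case, let it be $(\delta_0+\delta_1)/2$. The residual is nonzero only at real states under action 1, where its norm is at most $\tau$. So $\zeta_h\le\zeta$. Neither nuisance depends on $(\theta,\phi)$.

*Indistinguishability.* After the labels are deleted, the only transitions that depend on $\theta$ are those from a live state under action 1. Such a state has just been drawn from $\rho$, so it is a decoy with probability $f$, whatever the visible past. With $q=f+(1-f)/H$, the next visible state is $\mathsf 0$, $\mathsf 1$ or live with probabilities
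$$q/2+(1-f)\theta\tau,\qquad q/2-(1-f)\theta\tau,\qquad1-q .$$
Since $(1-f)\tau\le q/4$, the $\chi^2$ divergence between the two values of $\theta$ is at most $32\tau^2/q\le2048\tau^2/\varepsilon^2$. The chain rule gives
$$\mathrm{KL}(V_+\|V_-)\le2048NH\tau^2/\varepsilon^2\le1/2.$$
So $\mathrm{TV}(V_+,V_-)\le1/2$. Letting $M\to\infty$ in Lemma C.1 gives $\mathfrak R_0\ge\tau H/12$. ∎

### C.4 Proof of Theorem 5.2

*Lower bound.* Take one action and a state in $\{0,1\}$ that never changes. Let the only reward be $R_H=S_H$, and let $\mathbb P(S_1=0)=\frac12+\theta/(8\sqrt N)$. The exact nuisances $\mu_h=\delta_0$ and $\eta_h(s)=\delta_s$ do not depend on $\theta$. The KL divergence between the two samples is at most $1/2$, so Le Cam's inequality gives $\mathfrak R_0\ge1/(16\sqrt N)$.

Put $a=\min\{H\zeta,\varepsilon\}$. Together with Lemmas C.2 and C.3, we obtain
$$\mathfrak R_\infty\ge\mathfrak R_0\gtrsim N^{-1/2}+\min\{a,H\varepsilon\zeta\}+\min\{a,\varepsilon\sqrt{H/N}\}\ge\mathfrak r .$$

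*Upper bound.* Consider three scores, each of total variation at most $B$.

| Score | Bias bound $b$ | Standard deviation bound $\sigma$ |
|---|---|---|
| $\hat\eta_1^\pi(S_1)$ | $\sqrt CH\zeta$ | $1$ |
| $\hat\mu_H(X_H)*\delta_{R_H}$ | $\varepsilon$ | $C$ |
| $\Psi(Z;\hat\mu,\hat\eta)$, if $H\zeta\le1$ | $H\varepsilon\zeta$ | $3C+\sqrt H\varepsilon$ |

The first bias bound is Lemma 3.1 with $\hat\mu=0$. The second follows from $\mathbb E[\mu_H(X_H)*\delta_{R_H}]=\nu$. The third row follows from Lemmas 3.1 and 3.2. If $H\zeta>1$, the third entry of the minimum in $\mathfrak r$ is at least $\varepsilon$, so that row is not needed.

Choose the score corresponding to the smallest entry. Then $b+\sigma/\sqrt N\lesssim C\mathfrak r$, and the sample mean at $y=0$ gives the bound on $\mathfrak R_0$.

For $\mathfrak R_\infty$, apply Lemma B.2 with $k=\lceil8\log(2BN^3)\rceil\lesssim\log(CHN)$. The failure event has probability at most $1/N$, and the loss is at most one. If $N<2k$, the trivial bound $1\le\sqrt{2k/N}$ suffices. ∎
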